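# Exact Step-Size Conditions for Mirror-Prox Temporal-Difference Learning in Off-Policy Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. introduced the single-timescale hybrid method STHTD and its Mirror-Prox version STHTD-MP. They proved that STHTD converges almost surely when the TD matrix is nonsingular, the noise is a martingale difference, and the step sizes are square summable. We determine exactly when each method converges under Markovian sampling, without projection, for arbitrary features and possibly singular TD matrices. Among step sizes that decrease to zero and have infinite sum, STHTD-MP converges on every finite problem with a TD fixed point if and only if $\alpha_t\log t\to0$. STHTD does so if and only if $\sum_t\alpha_t^2<\infty$. The two regimes meet where the prediction step is half as long as the correction step. When $\sum_t\alpha_t^2=\infty$, STHTD-MP selects an explicit deterministic fixed point. It also admits one constant step size that is mean-square stable for all target policies, whereas every sufficiently small constant step size makes STHTD unstable for some target policy on a two-state problem. All results hold for single-timescale GTD2 and GTD2-MP as well.

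## 1. Introduction

Off-policy temporal-difference (TD) learning with linear features can diverge [2]. Gradient-TD methods prevent this with an auxiliary variable [3], and their saddle-point form permits a single learning rate and a Mirror-Prox correction [4]. Chen et al. [1] recently changed the auxiliary metric to the symmetric part of the behavior-policy Bellman matrix, obtaining STHTD and STHTD-MP.

Their convergence theorem [1, Theorem 2] leaves two issues open. First, it treats STHTD with martingale noise, while the proposed algorithm is STHTD-MP, which uses each transition of a Markov trajectory twice. Second, it requires a nonsingular TD matrix, which can fail off-policy even with a single feature. Stronger stochastic approximation theorems allow Markovian noise and all step sizes $t^{-a}$ with $0<a<1$ [9], but they need a unique stable equilibrium. They also see only the mean flow, which is the same for both methods.

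We ask whether the Mirror-Prox step changes the conditions under which the method converges. It does, and our contributions are as follows.

- We prove that STHTD-MP converges almost surely whenever a TD fixed point exists and $\alpha_t\log t\to0$. If $\sum_t\alpha_t^2=\infty$, we identify the limit. If no fixed point exists, the iterates approach the saddle-point set when $\alpha_t\log^2t\to0$ (Theorem 1).
- We prove that $\alpha_t\log t\to0$ cannot be weakened. STHTD needs $\sum_t\alpha_t^2<\infty$, as does every variant whose prediction step is less than half the correction step (Theorem 2 and Corollary 1).
- For constant step sizes, we give a finite-time bound for STHTD-MP whose step-size restriction does not involve the smallest singular value of the TD matrix. STHTD has no such bound, even on nonsingular problems (Theorem 3).

The difference appears at order $\alpha_t^2$. Where the mean flow has little or no restoring force, negative correlation between successive samples can push the iterates outward. Reusing a sample in the correction step creates an inward drift, and an exact identity shows that this drift always dominates.

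## 2. Background

### 2.1 Notation

Consider a finite Markov decision process with kernel $P$, reward $r(s,a,s')$, discount $\gamma$, target policy $\pi$, behavior policy $\mu$, and features $\phi(s)\in\mathbb R^d$ that are not all zero. Let $\mathcal X$ be the set of transitions $x=(s,a,s')$ with $\mu(a|s)P(s'|s,a)>0$. Write $\phi=\phi(s)$, $\phi'=\phi(s')$ and $\rho=\pi(a|s)/\mu(a|s)$, and define

$$
A_x=\rho\,\phi(\phi-\gamma\phi')^\top,\qquad b_x=\rho r\phi,\qquad M_x=\phi\phi^\top-\tfrac\gamma2(\phi\phi'^\top+\phi'\phi^\top).
$$

The samples are $X_0,X_1,\dots$, and $\mathcal F_t=\sigma(X_0,\dots,X_t)$. Stationary expectation is written $\mathbb E_\mu$. Dropping the subscript $x$ denotes the stationary mean, so $A$ is the TD matrix and $M$ is the behavior-induced metric of [1]. Let $C_\phi=\mathbb E_\mu[\phi\phi^\top]$. Every result below also holds, with the same proof, for the GTD2 choice $M_x=\phi\phi^\top$.

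We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Positive constants $c,C$ may change from line to line.

### 2.2 Saddle-point formulation

The objective is $\min_\theta\max_y\,\langle b-A\theta,y\rangle-\frac12y^\top My$. For $z=(\theta,y)$, its sampled operator is

$$
F_x(z)=K_xz-\begin{pmatrix}0\\b_x\end{pmatrix},\qquad K_x=\begin{pmatrix}0&-A_x^\top\\A_x&M_x\end{pmatrix}.
$$

The saddle-point set is $Z^*=\{z:F(z)=0\}$. We call a problem *solvable* if $A\theta=b$ has a solution, that is, if a TD fixed point exists.

## 3. Hybrid TD with a Mirror-Prox Correction

For a prediction weight $\kappa\ge0$, consider

$$
z_{t+1}=z_t-\alpha_tF_{X_t}\big(z_t-\kappa\alpha_tF_{X_t}(z_t)\big).\tag{1}
$$

The case $\kappa=0$ is STHTD and $\kappa=1$ is STHTD-MP, exactly as defined in [1].

The components of $\theta_t$ and $y_t$ orthogonal to $\operatorname{span}\{\phi(s)\}$ never change. They affect neither the updates nor the value estimates. We discard them, so that $C_\phi\succ0$ without loss of generality. This covers rank-deficient features such as Baird's.

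## 4. Theoretical Analysis

### 4.1 Assumptions and mean dynamics

**Assumption 1.** (i) $0<\gamma<1$. (ii) The state chain under $\mu$ is irreducible, with stationary law $d_\mu$, and $\pi(a|s)>0$ implies $\mu(a|s)>0$. (iii) $(X_t)$ is an irreducible Markov chain on $\mathcal X$ with stationary law $d_\mu(s)\mu(a|s)P(s'|s,a)$ and any initial law.

Both a single behavior trajectory and i.i.d. transitions satisfy (iii). Periodic chains are allowed.

**Assumption 2.** The step sizes are deterministic, $\alpha_t\downarrow0$, and $\sum_t\alpha_t=\infty$.

Assumption 1 is in force throughout. Assumption 2 is in force except in Section 4.5.

**Lemma 1 (Metric and sample curvature).** We have $M\succeq(1-\gamma)C_\phi$. For every target policy and every $\theta$,

$$
\mathbb E_\mu|A_X\theta|^2\ge\nu|\theta|^2,\qquad \nu=(1-\gamma)^2\lambda_{\min}(C_\phi)^2\min_sd_\mu(s)>0 .
$$

*Proof.* Let $|\theta|=1$ and $v(s)=\phi(s)^\top\theta$. As in [1, Lemma 1], stationarity gives $\theta^\top M\theta=\mathbb E_\mu[v(s)^2-\gamma v(s)v(s')]\ge(1-\gamma)\mathbb E_\mu v(s)^2$.

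Now let $s$ maximize $|v|$. Then $|\phi(s)|^2\ge v(s)^2\ge\lambda_{\min}(C_\phi)$, and $|v(s)-\gamma v(s')|\ge(1-\gamma)|v(s)|$ for all $s'$. Also $\mathbb E_\mu[\rho^2|s]\ge(\mathbb E_\mu[\rho|s])^2=1$. The transitions out of $s$ therefore contribute at least $\nu$. ∎

Let $N=\ker A$, with orthogonal projection $\Pi$. We split a vector $(\theta,y)$ into a *slow part* $u=\Pi\theta$ and a *fast part* $f=((I-\Pi)\theta,y)$.

**Lemma 2 (The mean system).** We have $Z^*=\Theta^*\times\{y^*\}$, where $\Theta^*=\arg\min_\theta|A\theta-b|^2_{M^{-1}}$ is a translate of $N$. The problem is solvable if and only if $y^*=0$. In the coordinates $(u,f)$, we have $K=0\oplus K_f$ with $-K_f$ Hurwitz.

*Proof.* The equation $F(z)=0$ says $y=M^{-1}(b-A\theta)$ and $A^\top y=0$. These are the normal equations, which proves the first two claims.

Both $K$ and $K^\top$ vanish on $N\times\{0\}$, which gives the splitting. Suppose $Kw=\lambda w$ for a nonzero complex $w=(\theta,y)$ with $\theta\perp N$. Then $\operatorname{Re}\lambda\,|w|^2=\bar y^\top My\ge0$. Equality would force $y=0$, then $A\theta=0$, and then $w=0$. ∎

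### 4.2 Second-order dynamics

Let $\mathcal P$ be the transition operator of $(X_t)$. For a function $\psi$ on $\mathcal X$, let $\hat\psi$ be the unique mean-zero solution of the Poisson equation $\hat\psi-\mathcal P\hat\psi=\psi-\mathbb E_\mu\psi$. There is a constant $\tau$, depending only on the chain, such that $\max_x\|\hat\psi_x\|\le\tau\max_x\|\psi_x\|$. Define

$$
W=\kappa A_{X_0}+\hat A_{X_1},\qquad S=\mathbb E_\mu[W^\top A_{X_0}],\qquad S_N=\Pi S|_N .
$$

For an aperiodic chain, this reads

$$
S=\kappa\,\mathbb E_\mu[A_X^\top A_X]+\sum_{k\ge1}\mathbb E_\mu\big[(A_{X_k}-A)^\top(A_{X_0}-A)\big].\tag{2}
$$

**Lemma 3 (Prediction dominates autocorrelation).** For every $\theta$,

$$
\theta^\top S\theta=\big(\kappa-\tfrac12\big)\mathbb E_\mu|A_X\theta|^2+\tfrac12|A\theta|^2+\tfrac12\mathbb E_\mu\big|(\hat A_{X_1}-(\mathcal P\hat A)_{X_0})\theta\big|^2 .
$$

In particular, $\theta^\top S\theta\ge(\kappa-\frac12)\nu|\theta|^2$ if $\kappa>\frac12$.

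*Proof.* Put $\xi_x=(A_x-A)\theta$ and $\psi=\hat\xi$. Squaring $\psi=\xi+\mathcal P\psi$ gives

$$
2\mathbb E_\mu\langle\xi,\mathcal P\psi\rangle=\mathbb E_\mu|\psi|^2-\mathbb E_\mu|\mathcal P\psi|^2-\mathbb E_\mu|\xi|^2=\mathbb E_\mu|\psi_{X_1}-(\mathcal P\psi)_{X_0}|^2-\mathbb E_\mu|\xi|^2 .
$$

Since $\psi$ has mean zero, $\theta^\top S\theta=\kappa\mathbb E_\mu|A_X\theta|^2+\mathbb E_\mu\langle\xi,\mathcal P\psi\rangle$. Substitute $\mathbb E_\mu|\xi|^2=\mathbb E_\mu|A_X\theta|^2-|A\theta|^2$ and apply Lemma 1. ∎

For $z^*=(\theta^*,y^*)\in Z^*$, set

$$
p(z^*)=\Pi\,\mathbb E_\mu\big[W^\top(A_{X_0}\theta^*+M_{X_0}y^*-b_{X_0})\big].\tag{3}
$$

Shifting $\theta^*$ by $u\in N$ changes $p$ by $S_Nu$. So if $\kappa>\frac12$ or $N=\{0\}$, exactly one saddle point $z^\circ=(\theta^\circ,y^*)$ satisfies $p(z^\circ)=0$.

For a solvable problem with i.i.d. samples and $\kappa>\frac12$, this condition says

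$$
\theta^\circ=\arg\min\{\mathbb E_\mu|A_X\theta-b_X|^2:\ A\theta=b\}.
$$

In that case $\theta^\circ$ is the TD fixed point with the least squared TD error, weighted by $\rho^2|\phi|^2$.

The next lemma applies the Poisson-equation device of Métivier and Priouret (see [13]) twice.

**Lemma 4 (Change of variables).** Let $L_x$ be any square-matrix function with mean $L$. Put $U=\hat L$ and

$$
J=\mathbb E_\mu[(\kappa L_{X_0}+U_{X_1})L_{X_0}],\qquad D_{t+1}=U_{X_{t+1}}-(\mathcal PU)_{X_t}.
$$

There is a matrix function $U'$ such that $T_t=I-\alpha_tU_{X_t}+\alpha_t^2U'_{X_t}$ satisfies

$$
T_{t+1}(I-\alpha_tL_{X_t}+\kappa\alpha_t^2L_{X_t}^2)T_t^{-1}=I-\alpha_tL+\alpha_t^2J-\alpha_tD_{t+1}+\alpha_t^2D'_{t+1}+O(\alpha_t^3+\Delta_t)
$$

whenever $\alpha_{t+1}\le\alpha_t\le c$. Here $\Delta_t=\alpha_t-\alpha_{t+1}$, and $D_{t+1},D'_{t+1}$ are bounded martingale differences. All constants depend only on $\kappa$, $\tau$ and $\max_x\|L_x\|$.

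*Proof.* Write $\alpha=\alpha_t$, and abbreviate the subscript $X_t$ to $t$. Replacing $\alpha_{t+1}$ by $\alpha$ in $T_{t+1}$ costs $O(\Delta_t)$. Also $T_t^{-1}=I+\alpha U_t+\alpha^2(U_t^2-U'_t)+O(\alpha^3)$.

By the Poisson equation, the coefficient of $-\alpha$ in the product is $U_{t+1}+L_t-U_t=L+D_{t+1}$. The coefficient of $\alpha^2$ is

$$
U'_{t+1}-U'_t+\kappa L_t^2+U_{t+1}L_t-(L+D_{t+1})U_t .
$$

Its conditional mean given $\mathcal F_t$ is $(\mathcal PU'-U'+Y)_t$, where $Y_x=\kappa L_x^2+(\mathcal PU)_xL_x-LU_x$ has mean $J$. The choice $U'=\hat Y$ makes this conditional mean equal to $J$. ∎

Fix $z^*\in Z^*$, and put $g_x=F_x(z^*)$, which has mean zero. For a scalar $\iota$, consider

$$
\binom{e_{t+1}}{\iota}=(I-\alpha_tL_{X_t}+\kappa\alpha_t^2L_{X_t}^2)\binom{e_t}{\iota},\qquad L_x=\begin{pmatrix}K_x&g_x\\0&0\end{pmatrix}.\tag{4}
$$

For $\iota=1$, this is recursion (1) with $e_t=z_t-z^*$. Write $e_t=(u_t,f_t)$. Starting from the same values at time $n$, we compare (4) with

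$$
\bar u_{t+1}=\bar u_t-\alpha_t^2\big(S_N\bar u_t+\iota\,p(z^*)\big),\qquad \bar f_{t+1}=(I-\alpha_tK_f)\bar f_t.\tag{5}
$$

The ODE method makes such comparisons while $\sum\alpha_t$ stays bounded. We need the much longer windows on which $\sum\alpha_t^2$ stays bounded.

**Proposition 1 (Tracking on long windows).** There are $c,C>0$ with the following property. Let $n<m\le\infty$ satisfy $\Lambda=\sum_{n\le t<m}\alpha_t^2\le2$. Let $(e_n,\iota)$ be deterministic with norm at most one, and let $0<\varepsilon\le\eta\le1$. Then

$$
|f_t-\bar f_t|\le\varepsilon\quad\text{and}\quad|u_t-\bar u_t|\le\eta\qquad\text{for all finite }t\in[n,m],
$$

outside an event of probability at most

$$
C\sum_{n\le t<m}e^{-c\varepsilon^2/\alpha_t}+C\exp\Big(-\frac{c\eta^2}{\iota^2|y^*|^2\Lambda}\Big).\tag{6}
$$

The last term is zero if $\iota y^*=0$.

*Proof.* We may assume $\alpha_n\le c_0\varepsilon^2$ for a small constant $c_0$. Otherwise (6) exceeds one once $C$ is large.

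We use a standard consequence of Hoeffding's lemma and Ville's inequality. If scalar martingale differences satisfy $|d_{k+1}|\le a_k$ with $a_k$ measurable with respect to $\mathcal F_k$, then for $\lambda,x>0$,

$$
\mathbb P\Big(\exists t:\ \sum_{k<t}d_{k+1}>\frac\lambda2\sum_{k<t}a_k^2+\frac x\lambda\Big)\le e^{-x}.\tag{7}
$$

For vector differences, applying (7) to each coordinate gives

$$
\mathbb P\Big(\exists t:\ \Big|\sum_{k<t}d_{k+1}\Big|>h\ \text{ and }\ \sum_{k<t}a_k^2\le v\Big)\le Ce^{-ch^2/v}.\tag{8}
$$

*Step 1: the transformed recursion.* The last rows of $L_x$, $U_x$ and $U'_x$ vanish. Hence $w_t=T_t(e_t,\iota)$ has the form $(\tilde u_t,\tilde f_t,\iota)$. By Lemma 2, the product $\Psi_f(t,k)=\prod_{k\le i<t}(I-\alpha_iK_f)$ satisfies

$$
\|\Psi_f(t,k)\|\le C\exp\Big(-c\sum_{k\le i<t}\alpha_i\Big).\tag{9}
$$

Thus $|(\bar u_t,\bar f_t,\iota)|\le C_0$ on the window, for some constant $C_0$. Let $t_*$ be the first time in the window with $|w_t|>C_0+2$, or $m$ if there is none.

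The slow component of $L_x(\theta,y,\iota)$ is $-\Pi A_x^\top(y+\iota y^*)$. The same formula holds for $U_x$ with $\hat A_x$ in place of $A_x$. It follows that the slow component of $J(u,0,\iota)$ is $-S_Nu-\iota p(z^*)$, and that of $D_{t+1}w_t$ is $O(|\tilde f_t|+|\iota y^*|)$. For $t<t_*$, Lemma 4 therefore gives

$$
\tilde f_{t+1}=(I-\alpha_tK_f)\tilde f_t+\alpha_t\xi_{t+1}+O(\alpha_t^2+\Delta_t),\tag{10}
$$

$$
\tilde u_{t+1}=\tilde u_t-\alpha_t^2\big(S_N\tilde u_t+\iota p(z^*)\big)+\alpha_t\zeta_{t+1}+O(\alpha_t^2|\tilde f_t|+\alpha_t^3+\Delta_t).\tag{11}
$$

Here $\xi$ and $\zeta$ are martingale differences with

$$
|\xi_{t+1}|\le C,\qquad|\zeta_{t+1}|\le C(|\tilde f_t|+\alpha_t+|\iota y^*|).
$$

Set both to zero for $t\ge t_*$. Note that $\sum_{t\ge n}\Delta_t\le\alpha_n$ and $|w_n-(e_n,\iota)|\le C\alpha_n$.

*Step 2: the fast part.* Cut the window into consecutive pieces on which $\sum\alpha_t\in[1,2]$, allowing a shorter last piece. On a piece starting at $k$, we have $\sum\alpha_t^2\le2\alpha_k$. By (8), all partial sums of $\alpha_t\xi_{t+1}$ within that piece have norm at most $\varepsilon'$, except with probability $Ce^{-c\varepsilon'^2/\alpha_k}$.

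Suppose this holds on every piece. Since $\Psi_f(t,i+1)-\Psi_f(t,i)=\alpha_i\Psi_f(t,i+1)K_f$, summation by parts bounds the contribution of each piece to (10) by $C\varepsilon'$. By (9), this contribution then decays geometrically in the number of later pieces. The remainders and the initial discrepancy contribute $O(\alpha_n)$. Hence

$$
|\tilde f_t-\bar f_t|\le C(\varepsilon'+\alpha_n)\qquad(t\le t_*).\tag{12}
$$

*Step 3: the accumulated fast energy.* Let $Q\succ0$ solve $K_f^\top Q+QK_f=I$, and put $Q_t=\tilde f_t^\top Q\tilde f_t$. For $t<t_*$, (10) gives

$$
Q_{t+1}\le Q_t-\alpha_t|\tilde f_t|^2+\alpha_t\omega_{t+1}+C(\alpha_t^2+\Delta_t).
$$

Here $\omega_{t+1}=2\tilde f_t^\top Q\xi_{t+1}$ is a martingale difference with $|\omega_{t+1}|\le C_1|\tilde f_t|$. Multiply by $\alpha_t$, use $\alpha_{t+1}\le\alpha_t$, and sum:

$$
E_t:=\sum_{n\le k<t}\alpha_k^2|\tilde f_k|^2\le C\alpha_n+\sum_{n\le k<t}\alpha_k^2\omega_{k+1}.
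$$

Apply (7) with $\lambda=(C_1\alpha_n)^{-2}$ and $x=1/\alpha_n$. Except with probability $e^{-1/\alpha_n}$, the last sum is at most $E_t/2+C_1^2\alpha_n$ for all $t\le t_*$. Therefore

$$
E_t\le C\alpha_n\qquad(t\le t_*).\tag{13}
$$

*Step 4: the slow part.* On the event (13), the squared predictable bounds on $\alpha_t\zeta_{t+1}$ sum to at most $v=C(\alpha_n+\iota^2|y^*|^2\Lambda)$. By (8), the partial sums of $\alpha_t\zeta_{t+1}$ have norm at most $\eta'$, outside a further event of probability $Ce^{-c\eta'^2/v}$. By Cauchy–Schwarz and (13), the remainders in (11) sum to $O(\sqrt{\alpha_n})$. Since $\Lambda\le2$, Gronwall's inequality yields

$$
|\tilde u_t-\bar u_t|\le C(\eta'+\sqrt{\alpha_n})\qquad(t\le t_*).\tag{14}
$$

*Step 5: removing the stopping time.* Take $\varepsilon'$ and $\eta'$ to be small constant multiples of $\varepsilon$ and $\eta$, and take $c_0$ small. The bounds (12) and (14) are then at most $\varepsilon/2$ and $\eta/2$. So $|w_t|\le C_0+1$ for $t\le t_*$, which forces $t_*=m$. Moreover, $|w_t-(e_t,\iota)|\le C\alpha_n\le\varepsilon/2$.

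The failure probabilities add up to at most (6), because $\eta\ge\varepsilon$ and $e^{-h/(a+b)}\le e^{-h/(2a)}+e^{-h/(2b)}$. ∎

### 4.3 Almost-sure convergence

**Theorem 1 (Convergence of STHTD-MP).** Under Assumptions 1 and 2, the following statements hold almost surely for recursion (1), from every initial point.

**(a)** Suppose $\kappa>\frac12$, the problem is solvable, and $\alpha_t\log t\to0$. Then $y_t\to0$ and $\theta_t$ converges to a solution of $A\theta=b$. If $\sum_t\alpha_t^2=\infty$, the limit is $\theta^\circ$. If $\alpha_t=\alpha_0(t+1)^{-a}$ with $0<a<\frac12$, then

$$
|z_t-z^\circ|=O\big(\sqrt{\alpha_t\log t}\big).
$$

If $A$ is nonsingular, these conclusions hold for every $\kappa\ge0$.

**(b)** If $\kappa>\frac12$ and $\alpha_t\log^2t\to0$, then $\operatorname{dist}(z_t,Z^*)\to0$, whether or not the problem is solvable.

**(c)** If $\sum_t\alpha_t^2<\infty$, then $z_t$ converges to a point of $Z^*$, for every problem and every $\kappa\ge0$.

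*Proof.* **(c)** Apply Proposition 1 with $m=\infty$ to each coordinate vector $(e_n,\iota)$. Put $\Lambda_n=\sum_{t\ge n}\alpha_t^2$. For fixed $\varepsilon=\eta$, the bound (6) tends to zero as $n\to\infty$. Choose $n_k\uparrow\infty$ so that it is at most $2^{-k}$ for $\varepsilon=\eta=1/k$.

In (5), $\bar u$ moves by $O(\Lambda_{n_k})$ and $\bar f_t\to0$. By linearity and Borel–Cantelli, almost surely for all large $k$,

$$
\sup_{t\ge n_k}|u_t-u_{n_k}|+\limsup_{t\to\infty}|f_t|\le C(k^{-1}+\Lambda_{n_k})(1+|e_{n_k}|).
$$

One such $k$ shows that $(e_t)$ is bounded. Letting $k\to\infty$ then shows that $(u_t)$ is Cauchy and $f_t\to0$.

**Common setup for (a) and (b).** By (c), we may assume $\sum_t\alpha_t^2=\infty$. Fix a large $n_0$. Let $n_{j+1}$ be the first $m$ with $\sum_{n_j\le t<m}\alpha_t^2\ge1$, and put $I_j=[n_j,n_{j+1}]$. For $t\in I_j$, write

$$
e_t=\Psi(t,n_j)e_{n_j}+v_{j,t}.
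$$

Here $\Psi$ is the transition matrix of (4) with $\iota=0$, and $v_{j,t}$ solves (4) with $\iota=1$ and $v_{j,n_j}=0$. Let $\bar\Psi$ be the transition matrix of (5) with $\iota=0$.

The condition $\alpha_t\log t\to0$ gives $\sum_te^{-h/\alpha_t}<\infty$ for every $h>0$. Proposition 1 and Borel–Cantelli therefore give

$$
\max_{t\in I_j}\|\Psi(t,n_j)-\bar\Psi(t,n_j)\|\to0\quad\text{a.s.}\tag{15}
$$

Over the $j$th window, $\sum\alpha_t^2\to1$ and $\sum\alpha_t\ge1/\alpha_{n_j}\to\infty$. Hence

$$
B_j:=\Psi(n_{j+1},n_j)\to e^{-S_N}\oplus0\quad\text{a.s.}\tag{16}
$$

Both (15) and (16) hold for every $\kappa\ge0$.

If $\kappa>\frac12$ or $N=\{0\}$, Lemma 3 shows that the limit in (16) has norm less than one. So for some $\varrho<1$ and all large $j$,

$$
|e_{n_{j+1}}|\le\varrho|e_{n_j}|+V_j,\qquad\max_{t\in I_j}|e_t|\le C|e_{n_j}|+V_j,\tag{17}
$$

where $V_j=\max_{t\in I_j}|v_{j,t}|$. Take $z^*=z^\circ$. Since $p(z^\circ)=0$, the solution of (5) started from zero stays at zero.

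**(a)** Here $y^*=0$, so the last term of (6) vanishes. Proposition 1 and Borel–Cantelli give $V_j\to0$, and (17) gives $e_t\to0$.

For the stated polynomial step sizes, $n_{j+1}/n_j\to1$. Take $\varepsilon=\eta=\varepsilon_j:=h\sqrt{\alpha_{n_j}\log n_j}$. Then (6) is at most $Cn_j^{1-ch^2}$, which is summable for large $h$. So $V_j=O(\varepsilon_j)$. Since $\varepsilon_{j+1}/\varepsilon_j\to1$, the rate follows from (17).

**(b)** Now $\sum_t\exp(-h/(\alpha_t\log t))<\infty$ for every $h>0$. Put $l_j=\sqrt{\log n_j}$ and let $\varepsilon_0\in(0,1)$ be arbitrary. Applying Proposition 1 with $\iota=0$ and $\varepsilon=\eta=\varepsilon_0/l_j$ improves the bound in (15) to $o(1/l_j)$.

Apply it again with $e_{n_j}=0$, $\iota=1/(hl_j)$, $\eta=1$ and $\varepsilon=\varepsilon_0\iota$. The corresponding solution of (4) is $\iota v_{j,t}$. For a large fixed $h$, the last term of (6) is at most $Cn_j^{-2}$, and the first term is summable in $j$. Hence $V_j=O(l_j)$, and the fast part of $v_{j,t}$ tends to zero uniformly on $I_j$.

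By (17), $|e_{n_j}|=O(l_j)$. Combining these bounds gives

$$
f_t=\Psi_f(t,n_j)f_{n_j}+o(1)\qquad\text{uniformly on }I_j .
$$

Since $\Psi_f(n_{j+1},n_j)\to0$, we get $f_{n_j}\to0$ and then $f_t\to0$. Finally, $|f_t|=\operatorname{dist}(z_t,Z^*)$. ∎

### 4.4 Sharpness of the step-size conditions

We use the following two-state family, sampled along a trajectory. States and actions lie in $\{-1,1\}$, action $a$ leads to state $a$, and all rewards are zero. The policies and the scalar feature are

$$
\mu(a|s)=\tfrac12,\qquad\pi(a|s)=\tfrac12(1+qa),\qquad\phi(s)=1+\delta s.\tag{18}
$$

Every member is solvable, and $\theta=0$ gives the true value function.

**Lemma 5 (An outward drift).** For every $\kappa\in[0,\frac12)$, there are $\delta,q,\gamma\in(0,1)$ for which (18) has $A=0$ and $S<0$.

*Proof.* The states are i.i.d. signs, and $A_x=(1+qs')(1+\delta s)\big(1-\gamma+\delta(s-\gamma s')\big)$. Averaging gives $A=1+\delta^2-\gamma(1+q\delta)$.

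Choose $q=2\delta$ and $\gamma=(1+\delta^2)/(1+2\delta^2)$. Then $A=0$ and $A_x=\delta(s-s')+O(\delta^2)$. Transitions at lag two or more are independent, so (2) gives

$$
S=\kappa\,\mathbb E_\mu A_X^2+\mathbb E_\mu[A_{X_1}A_{X_0}]=(2\kappa-1)\delta^2+O(\delta^3).
$$

This is negative for small $\delta$. ∎

**Theorem 2 (Failure of convergence).** Let Assumption 2 hold.

**(a)** If $\limsup_t\alpha_t\log t>0$, there is a one-state on-policy problem on which, for each $\kappa\ge0$, $\theta_t$ almost surely fails to converge to the unique TD fixed point.

**(b)** Let $0\le\kappa<\frac12$, $\alpha_t\log t\to0$ and $\sum_t\alpha_t^2=\infty$. Take a problem (18) with $A=0$ and $S<0$, and rescale its feature so that $\alpha_0\max_x\|K_x\|\le\frac12$. For Lebesgue-almost every $z_0$,

$$
\log|\theta_t|\sim|S|\sum_{k<t}\alpha_k^2\to\infty\qquad\text{almost surely.}
$$

*Proof.* **(a)** Take $\phi=1$ and two equally likely actions with rewards $\pm1$. Then $A_x=1-\gamma$, $K_x=K$, and the fixed point is $\theta=0$.

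By monotonicity, there are $c_1>0$ and infinitely many $n$ such that $\alpha_t\ge c_1/\log n$ for all $t\le n$. Put $l=\lfloor\frac12\log_2n\rfloor$. For large $n$, the interval $[n/2,n]$ contains at least $n/(4l)$ disjoint blocks of length $l$. The probability that none consists only of rewards $+1$ is at most $\exp(-\sqrt n/(4l))$, which is summable. So almost surely there are arbitrarily late runs of rewards $+1$ on which $\sum\alpha_t\ge c_1/2$.

Consider $\dot z=-Kz+(0,\iota)$ on $[0,c_1/2]$. If $\theta(\cdot)\equiv0$, then $y(\cdot)\equiv0$ and $\iota=0$. The linear map $(z(0),\iota)\mapsto\theta(\cdot)$ is therefore injective. For $\iota=1$, this gives $\max|\theta(\cdot)|\ge c(1+|z(0)|)$.

On a run starting at time $k$, recursion (1) follows this equation with local error $O(\alpha_t^2)(1+|z_t|)$. Its error over the time interval $[0,c_1/2]$ is thus $O(\alpha_k)(1+|z_k|)$, and its mesh is at most $\alpha_k$. Hence $\limsup_t|\theta_t|\ge c/2$.

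**(b)** Rescaling preserves $A=0$ and the sign of $S$. It also makes every one-step matrix invertible. Here $u=\theta$, $f=y$ and $z_{n_{j+1}}=B_jz_{n_j}$. By (16), $B_j\to\operatorname{diag}(e^{|S|},0)$ almost surely. Fix a sample path on which this and (15) hold.

For all $j$ beyond some $j_0$, the matrix $B_j$ maps the cone $\{|y|<|\theta|\}$ into itself. A solution that lies in the cone at some $n_j$ with $j\ge j_0$ satisfies $\theta_{n_{j+1}}/\theta_{n_j}\to e^{|S|}$. By (15), $\theta_t/\theta_{n_j}\in[\frac12,C]$ on $I_j$ for large $j$. Since $\sum_{k<n_j}\alpha_k^2\sim j$, this solution has the stated growth.

Any other solution satisfies $|z_{n_{j+1}}|\le\sqrt2\,|y_{n_{j+1}}|=o(1)|z_{n_j}|$, so $z_{n_j}\to0$. The initial points with $z_{n_j}\to0$ form a linear subspace. It is proper, because by invertibility some initial point reaches the cone at time $n_{j_0}$. It is therefore Lebesgue-null, and Fubini's theorem completes the proof. ∎

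Call recursion (1) *universally convergent* if $z_t$ converges almost surely to a point of $Z^*$ for every solvable problem satisfying Assumption 1 and every initial point.

**Corollary 1 (Exact step-size conditions).** Let Assumption 2 hold.

- For $\kappa>\frac12$, including STHTD-MP, recursion (1) is universally convergent if and only if $\alpha_t\log t\to0$.
- For $0\le\kappa<\frac12$, including STHTD, it is universally convergent if and only if $\sum_t\alpha_t^2<\infty$.

*Proof.* Sufficiency is Theorem 1(a) and (c). If $\alpha_t\log t\not\to0$, Theorem 2(a) applies for every $\kappa$. The remaining case for $\kappa<\frac12$ is covered by Lemma 5 and Theorem 2(b). ∎

For $\alpha_t=\alpha_0(t+1)^{-a}$, the exact range is therefore $0<a\le1$ for STHTD-MP and $\frac12<a\le1$ for STHTD.

### 4.5 Constant-step comparison

The separation also occurs on nonsingular problems. In this subsection $\alpha_t\equiv\alpha$, and $\sigma\ge0$ is the smallest singular value of $A$.

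**Theorem 3 (Stability for all target policies).**

**(a)** Let $\kappa>\frac12$. There are $\bar\alpha,c,C>0$ that depend only on $\kappa$, $\tau$, $\nu$, $\lambda_{\min}(M)$ and an upper bound on $\max_x\|K_x\|$, and so can be chosen independently of $\pi$, with the following property. For $\alpha\le\bar\alpha$, $z^*\in Z^*$ and $G=\max_x|F_x(z^*)|$,

$$
\mathbb E|z_t-z^*|^2\le Ce^{-c(\alpha\sigma^2+\alpha^2)t}|z_0-z^*|^2+\frac{C\alpha}{\sigma^2+\alpha}G^2,\tag{19}
$$

$$
\frac1n\sum_{t<n}\mathbb E|A(\theta_t-\theta^*)|^2\le\frac{C|z_0-z^*|^2}{\alpha n}+C\alpha G^2.\tag{20}
$$

**(b)** Let $0\le\kappa<\frac12$. Fix $\delta$ and $\gamma$ as in Lemma 5, and let $q$ vary. There are $\bar\alpha,c>0$ such that, if $\alpha\le\bar\alpha$ and $\sigma^2\le c\alpha$, then $\mathbb E|z_t|^2$ grows geometrically from $z_0=(1,0)$. Thus every $\alpha\le\bar\alpha$ is unstable for an interval of target policies, all but one of which have nonsingular $A$.

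*Proof.* Apply Lemma 4 to (4), with $g_x/G$ in place of $g_x$ and $\iota=G$. If $G=0$, omit the last coordinate. Write $T_t(e_t,G)=(w_t,G)$. Then $|w_t-e_t|\le C\alpha(|e_t|+G)$, and

$$
w_{t+1}=(I-\alpha K+\alpha^2J-\alpha D_{t+1})w_t+\alpha\xi_{t+1}+O(\alpha^2G+\alpha^3|w_t|).\tag{21}
$$

Here $J$ and $D_{t+1}$ now denote the upper-left $2d\times2d$ blocks, and $\xi_{t+1}$ is a martingale difference of size $O(G+\alpha|w_t|)$. The $\theta\theta$ block of $J$ is $-S$, and that of $D_{t+1}$ is zero. Below, $w=w_t=(\theta,y)$ and $\mathbb E_t=\mathbb E[\cdot|\mathcal F_t]$.

**(a)** Put $[w]^2=|y|^2+|A\theta|^2$, so that $|Kw|+|K^\top w|\le C[w]$. Define the symmetric matrix $P_0$ by $w^\top P_0w=|w|^2+2\eta\,y^\top A\theta$. For a small constant $\eta$, we have $\frac12I\preceq P_0\preceq\frac32I$ and

$$
w^\top P_0Kw=y^\top My+\eta\big(|A\theta|^2+y^\top MA\theta-|A^\top y|^2\big)\ge c[w]^2 .
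$$

For a constant $\beta\ge1$ chosen below, set

$$
R=(I+\beta K)^{-1},\qquad P_\beta=R^\top R+P_0/\beta,\qquad V(w)=w^\top P_\beta w .
$$

Since $K+K^\top\succeq0$, we have $\|R\|\le1$ and $I/(2\beta)\preceq P_\beta\preceq3I$. We need three estimates, with constants independent of $\beta$.

First, $R$ commutes with $K$, and $(Rw)^\top K(Rw)\ge0$. Hence $w^\top P_\beta Kw\ge c[w]^2/\beta$.

Second, $R-I=-\beta RK$ and $R^\top-I=-\beta R^\top K^\top$, so $|R^\top Rw-w|\le C\beta[w]$. With $\nu'=(\kappa-\frac12)\nu$, Lemma 3 gives $w^\top Jw\le-\nu'|w|^2+C|y||w|$. Therefore

$$
w^\top P_\beta Jw\le-\nu'|w|^2+C\beta[w]|w|+C|w|^2/\beta .
$$

Third, let $v=R(0,\zeta)$ have second block $v_y$. Then $|v|^2+\beta v_y^\top Mv_y=v_y^\top\zeta$, which implies $|v|^2\le|\zeta|^2/(4\beta\lambda_{\min}(M))$. The first block of $D_{t+1}w$ is $O(|y|)$, so

$$
V(D_{t+1}w)\le C[w]^2+C|w|^2/\beta .
$$

Expanding $V(w_{t+1})$ by (21) and using these estimates gives

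$$
\mathbb E_tV(w_{t+1})\le V(w)-\frac{c\alpha}{\beta}[w]^2-\alpha^2\Big(2\nu'-\frac C\beta-C\alpha\Big)|w|^2+C\alpha^2\big(\beta[w]|w|+G|w|+G^2\big).
$$

Fix $\beta$ so that $C/\beta\le\nu'/4$. Apply Young's inequality to the two mixed terms, and then choose $\bar\alpha$ small. We obtain

$$
\mathbb E_tV(w_{t+1})\le V(w)-c\alpha[w]^2-\nu'\alpha^2|w|^2+C\alpha^2G^2.\tag{22}
$$

Since $[w]^2\ge c\sigma^2|w|^2$, iterating (22) and returning to $e_t$ proves (19). For (20), sum (22) over $t<n$ and use $[e_t]^2\le2[w_t]^2+C\alpha^2(|w_t|^2+G^2)$.

**(b)** Here $z^*=0$ and $G=0$. The scalar $A$ is affine in $q$ with nonzero slope, and $S$ is continuous in $q$. So there is a fixed $\lambda>0$ such that $S\le-\lambda$ whenever $|A|$ is small.

Put $\chi_t=\theta+Ay/M$ and $\omega=A^2/\alpha+|A|+\alpha$. The functional defining $\chi_t$ takes the value $A^2\theta/M$ at $Kw$. Thus (21) gives

$$
\mathbb E_t\chi_{t+1}=(1-\alpha^2S)\chi_t+O(\alpha^2|y|+\omega\alpha^2|w|).
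$$

Let $y_+$ be the second coordinate of $w_{t+1}$. By Jensen's inequality, (21) and $A^2\le\alpha$,

$$
\mathbb E_t\chi_{t+1}^2\ge(1+2\lambda\alpha^2)\chi_t^2-C\alpha^2|\chi_t||y|-C\omega\alpha^2|w|^2,
$$

$$
\mathbb E_ty_+^2\le(1-\alpha M)y^2+C\alpha^2|w|^2 .
$$

Set $\Gamma_t=\chi_t^2-\epsilon y^2$ with $0<\epsilon\le1$. Since $|w|^2\le C(\chi_t^2+y^2)$,

$$
\mathbb E_t\Gamma_{t+1}\ge\Gamma_t+\big(\tfrac32\lambda-C\epsilon-C\omega\big)\alpha^2\chi_t^2+(\epsilon M-C\alpha)\alpha y^2 .
$$

Choose $\epsilon$ small, and then $c$ and $\bar\alpha$ small. The right side is then at least $(1+\lambda\alpha^2)\Gamma_t$. The claim follows because $\Gamma_0\ge\frac12$ and $\Gamma_t\le C|z_t|^2$. ∎

## 5. Numerical Analysis

The effect can be computed exactly on the classical two-state counterexample, with $\phi=(1,2)$, $\gamma=0.9$, zero rewards and a uniform behavior policy. Up to scaling, this is (18) with $\delta=\frac13$. Let the target policy move to the second state with probability $23/27$.

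For the transitions $1\to1$, $1\to2$, $2\to1$ and $2\to2$, the values of $A_x$ are $\frac4{135}(1,-46,22,23)$. Hence

$$
A=0,\qquad\mathbb E_\mu A_X^2=\frac{2504}{3645},\qquad\mathbb E_\mu[A_{X_1}A_{X_0}]=-\frac{92}{405}.
$$

Take $\alpha_t=\alpha_0(t+1)^{-a}$ with $0<a<\frac12$ and $\alpha_0$ small. For almost every initial point, Theorems 1 and 2 give the following almost-sure behavior.

| Method | $S$ | Behavior |
|---|---|---|
| STHTD | $-92/405$ | $\log\lvert\theta_t\rvert\sim\frac{92\alpha_0^2}{405(1-2a)}\,t^{1-2a}$ |
| STHTD-MP | $1676/3645$ | $\theta_t\to0$, the true value |

The deterministic matrices $I-\alpha K$ and $I-\alpha K+\alpha^2K^2$ both have spectral radius one here for small $\alpha$. A mean-operator analysis of the kind used in [1] therefore cannot detect this difference.

## 6. Related Work

STHTD, STHTD-MP and the behavior-induced metric are due to Chen et al. [1]. The first part of Lemma 1 is theirs, and Lemma 2 adapts their Hurwitz argument. GTD2-MP is due to Liu et al. [4], and Wang et al. [5] extended projected saddle-point bounds for GTD to Markovian data.

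Yu [6] analyzes gradient-TD without assuming that a fixed point exists. That work mainly treats constrained iterates, proving almost-sure convergence for square-summable steps and using weak convergence methods for slower schedules. Na and Lee [7] handle a singular TD matrix by regularizing the objective, which moves the solution. Wang and Bertsekas [8] showed that simulation can destroy the convergence of iterative methods for singular systems, and designed explicit stabilizations. Theorem 1 shows that the unmodified Mirror-Prox update supplies its own stabilization and keeps an exact fixed point.

For systems with a unique stable equilibrium, Lauand and Meyn [9] prove convergence under Markovian noise for all polynomial exponents in $(0,1)$; see also [10, 11]. Convergence for nonsingular $A$ with polynomial steps is therefore within reach of existing methods. The summability of $e^{-c/\alpha_t}$ is a classical condition for tracking a mean flow [12], and the $O(\alpha)$ bias caused by Markovian correlation is studied in [9, 14]. Our results concern singular and nearly singular systems, where this correlation term decides both stability and the limit.

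Mishchenko et al. [15] showed the benefit of reusing a sample in the extragradient method. Li et al. [16] showed that, in nonsingular bilinear games with i.i.d. samples, this reuse produces a contraction governed by the second moment of the sampled coupling matrix. That is the first term of (2), and it is the closest precedent for our mechanism. Unequal prediction and correction steps appear in [17], and the cross term in $P_0$ is a standard device for primal-dual dynamics [18]. To our knowledge, the threshold $\kappa=\frac12$ under Markovian sampling, the selection rule (3), Corollary 1 and Theorem 3 are new.

## 7. Discussion

We treat the sampled algorithm on finite problems with monotone step sizes. The theorem in [1] allows nonmonotone square-summable steps and abstract martingale noise with a second-moment bound, which we do not consider. The exact conditions of Corollary 1 concern the whole class of solvable problems, and an individual problem may tolerate more.

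Two questions remain open. We do not classify the boundary case $\kappa=\frac12$, and we do not prove that $\alpha_t\log^2t\to0$ is necessary in Theorem 1(b).

## 8. Conclusion

Under Markovian sampling, the Mirror-Prox step changes the exact condition for universal convergence of hybrid TD from $\sum_t\alpha_t^2<\infty$ to $\alpha_t\log t\to0$. In the enlarged range, it selects a deterministic fixed point. With a small constant step size, it is mean-square stable for all target policies at once. Each effect comes from the positivity of the second-order matrix $S$.
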